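# The Exact Sample Threshold for Learning Ising Trees from Noisy Samples: Unknown and Known Noise Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zero-field Ising model on an unknown tree with $p$ nodes is observed through binary symmetric channels whose crossover probabilities vary across nodes and are at most $q$. The edge correlations have magnitudes in $[\rho,1-\gamma]$. When the crossover probabilities are unknown, the tree is identifiable up to exchanging leaves with their neighbors. The upper and lower bounds of Tandon, Yuan, and Tan [Proc. ICML, 2021] on the required number of samples differ by polynomial factors in $1/\rho$, $1/\gamma$ and $1/(1-2q)$. We determine this number, including its leading constant, for every fixed $q\in(0,1/2)$ as $\rho,\gamma\to0$. For error probability $\delta\le 1/2$ with $p/\delta\to\infty$, it is

$$(8+o(1))\,\frac{4q(1-q)}{(1-2q)^4\rho^2\gamma^2}\,\log\frac p\delta .$$

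When the crossover probabilities are known, we show that the constant is $4$. Not knowing the noise therefore exactly doubles the sample complexity. Both thresholds are attained in polynomial time on trees of arbitrary degree, and both have strong converses.

## I. Introduction

Trees are among the few graphical models whose structure can be estimated by a simple and fast procedure. The Chow-Liu algorithm [1] computes a maximum weight spanning tree (MWST) of pairwise statistics. Bresler and Karzand [2] determined the order of its sample complexity for zero-field Ising trees. Nikolakakis, Kalogerias, and Sarwate [3] extended the upper bound to samples in which every variable is flipped with the same probability.

Different sensors or annotators usually have different error rates, and these rates are often unknown. In this setting the Chow-Liu algorithm is inconsistent. Katiyar, Shah, and Caramanis [4] showed that the tree can still be recovered up to a small equivalence class. Their sample size scales as $\rho^{-24}$ in the weakest edge correlation $\rho$. Tandon, Yuan, and Tan [5] reduced this to $\rho^{-8}$ and proved a lower bound of order $\rho^{-2}$. Their two bounds also disagree in their dependence on the noise and on the strongest edge. Extensions to larger alphabets [6], [7] did not close these gaps.

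In this paper we find the exact threshold in the regime where learning is hardest: edges may be very weak, and they may also be nearly deterministic. Let $K$ be the constant defined in (3). For all $n$ and $p$, we show that the minimax error probability is governed by $p\,e^{-(1+o(1))nK/8}$ when the noise levels are unknown. When they are known, it is governed by $p\,e^{-(1+o(1))nK/4}$.

The main difficulty is to obtain the prefactor $p$. The structure is determined by tests on quartets of nodes, and a union bound over all quartets loses the constant. We arrange that only $O(p)$ tests have the smallest exponent $K/8$. Nodes of high degree require $O(p^2)$ further tests, but these can be given exponent $K/4$, which is just enough.

Several ingredients come from earlier work. Tetrad statistics go back at least to Wishart [8], and quartet tests that may abstain were used by Anandkumar et al. [9]. The description of the equivalence class by a latent tree is from [6]. A spanning tree is used to localize latent tree reconstruction in [10]. Linearizing around a pilot estimate is the classical one-step method [11, Sec. 5.7]. Refining a coarse estimate by local tests is familiar from community detection [12]. Sorting error events by exponent and counting the dominant ones is the method used for the Chow-Liu algorithm in [13], [14].

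Sec. II states the problem, and Sec. III presents the estimator for unknown noise. Sec. IV gives the converse and the exact threshold. Sec. V treats known noise, and Sec. VI discusses what remains open. The proofs are in the appendices.

## II. Preliminaries and Problem Statement

### A. System Model

Let $T$ be a tree on $\{1,\dots,p\}$ with $p\ge5$, and let $X\in\{\pm1\}^p$ be Markov on $T$. We assume the following properties.

- **P1** (*Zero external field*): Each $X_i$ is uniform.
- **P2** (*Bounded correlations*): For each edge $e=\{i,j\}$, the correlation $\rho_e=\mathbb E[X_iX_j]$ satisfies $\rho\le|\rho_e|\le1-\gamma$.
- **P3** (*Bounded noise*): We observe $Y_i=X_iN_i$. The signs $N_i$ are independent of each other and of $X$, and $\mathbb P(N_i=-1)=q_i\le q$.

Throughout, $q\in(0,1/2)$ is fixed. Write $\kappa_i:=1-2q_i$ and $\kappa:=1-2q$.

The edge variables $X_iX_j$ are independent. Hence, for a node set $S$ of even size, $\mathbb E\prod_{i\in S}X_i$ is the product of $\rho_e$ over the edges that cut $S$ into two odd parts. Replacing $X_i$ by $Y_i$ multiplies this moment by $\kappa_i$. In particular, for $i\ne j$,

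$$r_{ij}:=\mathbb E[Y_iY_j]=\kappa_i\kappa_j\prod_{e\in\mathrm{path}(i,j)}\rho_e. \tag{1}$$

### B. Equivalent Trees and Quartets

The class $[T]$ consists of the trees obtained by choosing leaves of $T$ with distinct neighbors and exchanging the label of each chosen leaf with that of its neighbor. With unknown noise, its members cannot in general be distinguished [4].

For a tree $T$ with at least three nodes, define a tree $S(T)$ as follows. Its *inner nodes* are the non-leaf nodes of $T$, joined as in $T$, with their labels erased. Each label $i$ is then attached as a new leaf. It is attached to the inner node $i$ if $i$ is not a leaf of $T$, and to the neighbor of $i$ otherwise. Every inner node has degree at least three. Moreover, $T'\in[T]$ if and only if $S(T')=S(T)$ [6, Sec. 3.1].

A *split* of $T$ is a bipartition obtained by deleting an edge, with at least two nodes on each side. The splits correspond to the edges between inner nodes of $S(T)$, and they determine $S(T)$ [15].

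For distinct nodes $a,b,c,d$, write $ab|cd$ if the paths from $a$ to $b$ and from $c$ to $d$ in $T$ share no node. If all edge correlations are positive, the *tetrad* $D:=r_{ab}r_{cd}-r_{ac}r_{bd}$ satisfies

$$D=r_{ab}r_{cd}(1-t^2)\ \text{ if } ab|cd,\qquad D\le0\ \text{ otherwise}. \tag{2}$$

Here $t$ is the product of the correlations along the path that joins the two paths. The first statement follows from (1). For the second, cut both paths at a common node and reconnect the pieces into walks from $a$ to $c$ and from $b$ to $d$. These walks contain the corresponding paths.

### C. Problem Statement

We are given $n$ independent copies of $Y$. Define

$$M_n:=\inf_{\widehat T}\ \sup\ \mathbb P\big(\widehat T\notin[T]\big),$$

where the supremum is over all models satisfying P1–P3. The estimator may be randomized and may depend on $(q,\rho,\gamma)$. Let $M_n^{\rm kn}$ be the same quantity when the estimator is also given $q_1,\dots,q_p$. Let $n^*(p,\delta)$ and $n^*_{\rm kn}(p,\delta)$ be the smallest $n$ for which $M_n\le\delta$ and $M_n^{\rm kn}\le\delta$, respectively. Set

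$$g:=\kappa^2\rho,\qquad K:=\frac{g^2\gamma^2}{1-\kappa^2}=\frac{(1-2q)^4\rho^2\gamma^2}{4q(1-q)}. \tag{3}$$

The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\rho,\gamma\to0$ at arbitrary relative speeds, with $q$ and the tuning constant $\xi$ below held fixed. They are uniform in $n$, $p$ and the model. Logarithms are natural.

## III. Tree Estimation and Error Exponent Analysis

Fix a small $\xi\in(0,1/20)$. The first $\lceil\xi n\rceil$ samples form the *pilot sample*, with empirical correlations $\hat r_{ij}$. The remaining $n_2$ samples form the *main sample*. Define

$$\eta:=\sqrt{K/\xi}=O(\rho\gamma),\qquad \vartheta:=\rho^{1/3},\qquad K_\xi:=\frac{g^2\gamma^2}{1-\kappa^2+2\xi}.$$

Let $\mathcal G$ be the event that $|\hat r_{ij}-r_{ij}|\le\eta$ for all $i\ne j$. By Hoeffding's inequality,

$$\mathbb P(\mathcal G^c)\le p^2e^{-nK/2}. \tag{4}$$

### A. A Coarse Estimate from the Pilot Sample

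The pilot sample reveals everything except the endpoints of the weak edges.

**Proposition 1.** *For sufficiently small $\rho,\gamma$, the following can be computed on $\mathcal G$ from the $\hat r_{ij}$ in $O(p^4)$ time.*

*(a) Sign changes of the coordinates after which every $\rho_e$ is positive. We apply these from now on.*

*(b) A partition of the nodes into blocks, where each block $A$ induces a subtree $T[A]$. Edges inside a block have $\rho_e\ge\vartheta/2$. Edges between blocks, called bridges, have $\rho_e\le2\vartheta/\kappa^2$.*

*(c) The ordered pairs of blocks $(A,B)$ joined by a bridge. For each such pair, a node $y\in B$ with $\mathbb E[Y_yX_u]\ge(1-o(1))\kappa\rho$, where $u$ is the endpoint of the bridge in $A$.*

*(d) The tree $S(T[A])$ for every block with $|A|\ge3$.*

*Proof:* See Appendix A. ∎

We call the node $y$ in (c) a *probe* of $A$, and we call $u$ its *anchor*. There are fewer than $2p$ probes in total. The main sample is used only to locate their anchors.

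### B. A Linearized Tetrad Test

For distinct nodes $a,b,c,d$, define

$$\begin{aligned}
F&:=Y_a(\hat r_{cd}Y_b-\hat r_{bd}Y_c)+Y_d(\hat r_{ab}Y_c-\hat r_{ac}Y_b),\\
\hat D&:=\hat r_{ab}\hat r_{cd}-\hat r_{ac}\hat r_{bd},\\
\hat R^2&:=\hat r_{ab}^2+\hat r_{ac}^2+\hat r_{bd}^2+\hat r_{cd}^2,\\
\hat v&:=(1+\xi)\hat R^2-2\hat r_{bc}(\hat r_{ab}\hat r_{ac}+\hat r_{bd}\hat r_{cd}).
\end{aligned}$$

Let $\bar F$ be the average of $F$ over the main sample. For $J\in\{1,2\}$, the *type-$J$ test* accepts $ab|cd$ if

$$\hat R\ge g/2\quad\text{and}\quad \bar F-\hat D>\tau_J\sqrt{\hat v},\qquad\text{where } \tau_J^2:=\frac{K_\xi}{2J}.$$

In our uses, $J$ is the number of probes in the quartet. The following lemma shows that a second probe halves the guaranteed exponent.

**Lemma 1.** *Condition on a pilot sample in $\mathcal G$. Suppose that a bridge separates $a$ from $b,c,d$. In each of the following cases, the type-$J$ test errs with probability at most*

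$$\exp\Big(-(1-o(1))\frac{n_2K_\xi}{4J}\Big).$$

*(i) The relation $ab|cd$ is false.*

*(ii) The relation $ab|cd$ is true, and the two paths are joined by an edge $\{u,w\}$ with $u$ on the first path. The quantities $\alpha_a:=\mathbb E[Y_aX_u]$, $\alpha_b:=\mathbb E[Y_bX_u]$, $\alpha_c:=\mathbb E[Y_cX_w]$ and $\alpha_d:=\mathbb E[Y_dX_w]$ satisfy*

$$\alpha_b,\alpha_c\ge(1-o(1))\kappa,\qquad \alpha_a,\alpha_d\ge(1-o(1))\kappa\rho.$$

*If $J=1$, then in addition $\alpha_d\ge\kappa^2\vartheta/4$.*

*Proof:* See Appendix B. ∎

### C. Locating the Bridges

Each block $A$ is processed according to its size.

**One node.** All probes are placed at that node.

**Two nodes.** Let $A=\{b,c\}$, with probes $y_1,\dots,y_k$. For each $j\ge2$, apply the type-2 test to $y_1b|cy_j$ and to $y_1c|by_j$. If a test of the first kind accepts, place at $c$ every $y_j$ for which such a test accepts, and place the other probes at $b$. Proceed symmetrically if a test of the second kind accepts. If no test accepts, place all probes at $b$.

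**At least three nodes.** A *branch* at an inner node $w$ of $S(T[A])$ is a component of $S(T[A])-w$. For each inner node $w$ and each branch at $w$, choose three labels in $A$:

- $(b,c)$ maximizes $\hat r_{bc}$ over $b$ in the branch and $c$ outside it;
- $d$ maximizes $\hat r_{cd}$ over the branches at $w$ that contain neither $b$ nor $c$.

For every probe $y$ and every branch, apply the type-1 test to $yb|cd$. Let $I_y$ be the intersection of the accepted branches, or all of $S(T[A])$ if none is accepted. Place $y$ at an inner node of $I_y$ if there is one, and at a leaf of $I_y$ otherwise. Finally, for each inner node, choose an adjacent leaf at which no probe was placed and contract the edge between them. This gives a tree on $A$ with each probe placed at a node.

The estimate $\widehat T$ is obtained by joining each pair of adjacent blocks at the nodes where the two corresponding probes were placed. If any step is undefined, we output an arbitrary tree. The estimator uses only two empirical correlation matrices and runs in $O(np^2+p^4)$ time.

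**Proposition 2.** *For every $\varepsilon\in(0,1)$ there is a choice of $\xi$ such that, for sufficiently small $\rho,\gamma$, all $n$, all $p\ge 5$, and every model satisfying P1–P3,*

$$\mathbb P\big(\widehat T\notin[T]\big)\le8p\,e^{-(1-\varepsilon)nK/8}.$$

*Proof:* See Appendix C. ∎

## IV. Strong Converse: The Exact Threshold

The next proposition shows that the exponent and the factor $p$ in Prop. 2 are both correct. It also covers known noise.

**Proposition 3.** *Let $\varepsilon\in(0,1)$ and $c_\varepsilon:=e^{-4/\varepsilon}/16$. For sufficiently small $\rho,\gamma$, all $n$, and all $p\ge5$,*

$$M_n\ge1-\exp\big(-c_\varepsilon\,p\,e^{-(1+\varepsilon)nK/8}\big),\qquad M^{\rm kn}_n\ge1-\exp\big(-c_\varepsilon\,p\,e^{-(1+\varepsilon)nK/4}\big).$$

*Proof:* See Appendix D. ∎

Combining the two propositions gives our main result.

**Theorem 1.** *For every $q\in(0,1/2)$ and $\varepsilon\in(0,1)$ there is $\rho_0>0$ such that, for all $\rho,\gamma\le\rho_0$, $p\ge5$ and $n\ge1$,*

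$$1-\exp\big(-c_\varepsilon\,p\,e^{-(1+\varepsilon)nK/8}\big)\ \le\ M_n\ \le\ 8p\,e^{-(1-\varepsilon)nK/8}. \tag{5}$$

*Consequently, if $\rho,\gamma\to0$ and $p/\delta\to\infty$ with $\delta\le1/2$, then*

$$n^*(p,\delta)=(8+o(1))\,\frac{\log(p/\delta)}{K}.$$

*Proof:* Props. 2 and 3 give (5). The upper bound is at most $\delta$ once $(1-\varepsilon)nK\ge8\log(8p/\delta)$. Conversely, $-\log(1-\delta)\le2\delta$, so $M_n\le\delta$ forces $(1+\varepsilon)nK\ge8\log(c_\varepsilon p/(2\delta))$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

For fixed $p$, Thm. 1 shows that the minimax error exponent is $(1+o(1))K/8$. For $p\to\infty$, it gives a sharp transition at $n=8K^{-1}\log p$. The minimax error tends to one at any fixed fraction of this value, and to zero at any fixed larger multiple.

### Comparison with Related Work

The table lists the leading terms of the earlier bounds in our regime. To our knowledge, those of [5] are the best previously published.

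| Result | Number of samples |
|---|---|
| Sufficient [4] | Scales as $\rho^{-24}$ |
| Sufficient [5, Thm. 3] | $800\,\kappa^{-6}\rho^{-8}\gamma^{-2}\log(p^2/\delta)$ |
| Necessary for $\delta<1/2$, $p>32$ [5, Thm. 1] | $\frac14\,\kappa^{-2}\rho^{-2}\gamma^{-1}\log p$ |
| Necessary and sufficient (Thm. 1) | $8(1-\kappa^2)\,\kappa^{-4}\rho^{-2}\gamma^{-2}\log(p/\delta)$ |

Neither bound in [5] has the correct order. The guarantees for larger alphabets [7, Thm. 4] and for general latent trees [9, Thm. 1], specialized to this model, also require at least order $\rho^{-8}$ samples.

## V. Extending the Exact Threshold to Known Noise Levels

Suppose now that the $q_i$ are known. By multiplying $Y_i$ by an independent sign of mean $\kappa/\kappa_i$, we may assume that every $\kappa_i$ equals $\kappa$.

We apply Prop. 1(a)–(c) and estimate each $T[A]$ by the MWST of the pilot correlations. Put $\hat\rho_{uw}:=\hat r_{uw}/\kappa^2$ and $m:=\lceil1/\xi\rceil$. Call an edge inside a block *tight* if $\hat\rho_{uw}\ge1-3\gamma$. Call a node $u$ *crowded* if it has at least $m$ tight edges, and in that case let $\mathcal N_u$ be a set of $m$ neighbors joined to $u$ by tight edges. Define

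$$Z_u:=\begin{cases}\dfrac1m\displaystyle\sum_{w\in\mathcal N_u}Y_w/\hat\rho_{uw}&\text{if $u$ is crowded},\\[2mm] Y_u&\text{otherwise.}\end{cases}$$

Each probe $y$ of $A$ is placed at the node $u\in A$ that maximizes the main-sample average of $Y_yZ_u$. The blocks are then joined as before.

A crowded anchor has many close competitors. Averaging over some of them removes most of its noise, and this doubles the exponent of each comparison.

**Theorem 2.** *For every $q\in(0,1/2)$ and $\varepsilon\in(0,1)$ there are $\rho_0,C>0$ such that, for all $\rho,\gamma\le\rho_0$, $p\ge5$ and $n\ge1$,*

$$1-\exp\big(-c_\varepsilon\,p\,e^{-(1+\varepsilon)nK/4}\big)\ \le\ M_n^{\rm kn}\ \le\ Cp\,e^{-(1-\varepsilon)nK/4}.$$

*The estimator above attains the upper bound even for exact recovery of $T$. Consequently, in the limit of Thm. 1,*

$$n^*_{\rm kn}(p,\delta)=(4+o(1))\,\frac{\log(p/\delta)}K,\qquad \frac{n^*(p,\delta)}{n^*_{\rm kn}(p,\delta)}\to2.$$

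*Proof:* See Appendix E. ∎

The converse for unknown noise uses only values $\kappa_i\in[\kappa,\kappa/(1-\gamma)]$. Thus the full factor of two is lost even if every $\kappa_i$ is known to a relative accuracy of about $\gamma$.

### Related Result for Identical Noise

For identical crossover probabilities, the guarantee for the Chow-Liu algorithm in [3, Thm. 1] requires

$$n\ge\frac{32\,(1-\kappa^4(1-\gamma))}{\kappa^4\rho^2\gamma^2}\log\frac{2p^2}\delta=\big(32(1+\kappa^2)+o(1)\big)\frac{\log(2p^2/\delta)}K.$$

Thm. 2 shows that this has the correct order in our regime. For fixed $\delta$ and large $p$, it exceeds the true threshold by a factor of $16(1+\kappa^2)$.

## VI. Reflections

We have determined the sample threshold and the minimax error exponent for noisy Ising trees, with and without knowledge of the noise. The proof also identifies where the factor of two in the exponent arises. Type-2 tests are needed only for blocks of two nodes, that is, for a strong edge all of whose adjacent edges are weak.

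The results require $q>0$ to be fixed and both $\rho$ and $\gamma$ to be small. We have not computed $\rho_0$, and we do not determine the leading constant for general fixed $\rho$ and $\gamma$. Other open directions are external fields, larger alphabets and Gaussian trees.

## Appendix A: Proof of Proposition 1

We first record a fact that is used twice.

**Lemma 2.** *Assume $\mathcal G$ holds and all edge correlations are positive. Let $\{u,w\}$ be an edge, and let $U\ni u$ and $W\ni w$ be node sets on opposite sides of it. If $(b,c)$ maximizes $\hat r_{bc}$ over $U\times W$, then*

$$\mathbb E[Y_bX_u],\ \mathbb E[Y_cX_w]\ \ge\ (1-2\eta/g)\kappa=(1-o(1))\kappa.$$

*Proof:* Maximality gives $r_{bc}+2\eta\ge r_{uw}\ge g$ and $r_{bc}+2\eta\ge r_{uc}$. Hence

$$\frac{\mathbb E[Y_bX_u]}{\kappa_u}=\frac{r_{bc}}{r_{uc}}\ge1-\frac{2\eta}{r_{bc}+2\eta}\ge1-\frac{2\eta}g.$$

The bound for $c$ is symmetric, and $\eta/g=O(\gamma)$. ∎

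**(a)** Every edge of $T$ has $|\hat r_{ij}|\ge g-\eta>\eta$. The same then holds for every edge of an MWST of the weights $|\hat r_{ij}|$, so $\hat r_{ij}$ has the correct sign on these edges. By (1), $\operatorname{sign}(r_{ij})=\sigma_i\sigma_j$ for some $\sigma\in\{\pm1\}^p$. The MWST therefore determines $\sigma$ up to a global sign, and we replace $Y_i$ by $\sigma_iY_i$.

**(b)** Link $i$ and $j$ if $\hat r_{ij}\ge\vartheta$, and let the blocks be the resulting components. A linked pair has $r_{ij}\ge\vartheta/2$. If $u$ is an interior node of its path, then $r_{iu}r_{uj}=\kappa_u^2r_{ij}$, so

$$\max\{r_{iu},r_{uj}\}\ge\kappa\sqrt{\vartheta/2}\ge2\vartheta.$$

Thus $u$ is linked to $i$ or to $j$, and each block induces a subtree. Every edge inside a block lies on the path of a linked pair, so it has $\rho_e\ge\vartheta/2$. The endpoints of a bridge are not linked, so $\kappa^2\rho_e\le\vartheta+\eta\le2\vartheta$.

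**(c)** Give each pair of blocks $(A,B)$ the weight $\max_{i\in A,j\in B}\hat r_{ij}$. Suppose $A$ and $B$ are not adjacent, and let $e$ be any bridge on the path between them. That path contains another bridge. Hence the weight of $(A,B)$ is at most

$$2\vartheta\rho_e/\kappa^2+\eta<\kappa^2\rho_e-\eta.$$

The right side is at most the weight of the pair joined by $e$. By the cycle property, the MWST of the blocks consists exactly of the adjacent pairs.

For an adjacent pair, let $y\in B$ be the endpoint of a maximizing pair of nodes. If the bridge is $\{u,w\}$ with $w\in B$, Lem. 2 gives

$$\mathbb E[Y_yX_u]=\rho_{uw}\,\mathbb E[Y_yX_w]\ge(1-o(1))\kappa\rho.$$

**(d)** Say that a quadruple $(a,b,c,d)$ of distinct nodes of $A$ *passes* if $\hat D>4\eta$. Since $|\hat D-D|\le4\eta$, passing implies $ab|cd$ by (2). If $\{a,b\}$ and $\{c,d\}$ are disjoint edges of $T[A]$, then

$$D\ge\kappa^4\vartheta^2\gamma/4>8\eta,$$

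because $\vartheta^2/\rho\to\infty$. Such a quadruple therefore passes.

For $o\in A$, form a graph $H_o$ on $A\setminus\{o\}$ by joining $a$ and $b$ whenever $(a,b,o,d)$ passes for some $d\in A$.

Suppose $o$ is not a leaf of $T[A]$. The path between two joined nodes avoids $o$. Conversely, every edge of $T[A]-o$ is joined, by taking $d$ to be a neighbor of $o$ in another component. So $H_o$ and $T[A]-o$ have the same components.

Suppose $o$ is a leaf with neighbor $o'$. The path between two joined nodes avoids $o'$. Every edge that avoids $o'$ is joined, by taking $d=o'$. So the components of $H_o$ are $\{o'\}$ and those of $T[A]-\{o,o'\}$.

As $o$ varies, the components with at least two nodes are therefore exactly the sides of the splits of $T[A]$. These determine $S(T[A])$. This step takes $O(p^4)$ time over all blocks and dominates the running time. ∎

## Appendix B: Proof of Lemma 1

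We use Bernstein's inequality [16]. For i.i.d. variables with variance at most $v$ that lie within $B$ of their mean, a one-sided deviation of size $x$ of the average of $n_2$ copies has probability at most

$$\exp\Big(-\frac{n_2x^2}{2v+2Bx/3}\Big). \tag{6}$$

We may assume $\hat R\ge g/2$. In case (i) the test otherwise rejects correctly. In case (ii) it holds because $r_{ab}=\alpha_a\alpha_b\ge(1-o(1))g$.

*Mean.* With $e_{ij}:=\hat r_{ij}-r_{ij}$, direct expansion gives

$$\mathbb EF-\hat D=D-e_{ab}e_{cd}+e_{ac}e_{bd}.$$

Since $|\hat r_{bc}|\le1$, we have $\hat v\ge\xi\hat R^2\ge\xi g^2/4$. Thus $\tau_J\sqrt{\hat v}$ is at least a constant times $\rho^2\gamma$, whereas $2\eta^2=O(\rho^2\gamma^2)$. Hence

$$\mathbb EF-\hat D=D+o\big(\tau_J\sqrt{\hat v}\big). \tag{7}$$

*Variance.* Write $F=Y_aU+Y_dV$, where $U$ and $V$ are the two bracketed terms in its definition. Then

$$\mathbb EF^2=\hat R^2-2r_{bc}(\hat r_{ab}\hat r_{ac}+\hat r_{bd}\hat r_{cd})+2\,\mathbb E[Y_aY_dUV].$$

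The last term is a combination of $r_{ad}$ and $\mathbb E[Y_aY_bY_cY_d]$ with coefficients $O(\hat R^2)$. Both moments contain the correlation of the bridge that separates $a$ from the other three nodes, so both are $O(\vartheta)$. Therefore

$$\mathbb EF^2=\hat v-\xi\hat R^2+o(\hat R^2)\le\hat v.$$

Also $|F-\mathbb EF|\le4\hat R\le4\sqrt{\hat v/\xi}$, and $\tau_J=o(1)$. By (6), a one-sided deviation of $\bar F$ of size $(1-o(1))\tau_J\sqrt{\hat v}$ has probability at most $\exp(-(1-o(1))n_2\tau_J^2/2)$. This is the bound claimed in the lemma.

In case (i), $D\le0$ by (2), so (7) shows that an error requires such a deviation. In case (ii) the same is true once we prove

$$D\ge2\tau_J\sqrt{\hat v}. \tag{8}$$

*Proof of (8).* Let $t:=\rho_{uw}$, $x:=1-t^2$ and $\Pi:=\alpha_a\alpha_b\alpha_c\alpha_d$. Then

$$r_{ab}=\alpha_a\alpha_b,\quad r_{cd}=\alpha_c\alpha_d,\quad r_{ac}=t\alpha_a\alpha_c,\quad r_{bd}=t\alpha_b\alpha_d,\quad r_{bc}=t\alpha_b\alpha_c,$$

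and $D=\Pi x$. Define $R$ and $v$ as $\hat R$ and $\hat v$, but with the true correlations. Since $\eta=o(R)$, we have $\hat v=v+o(R^2)$. Substitution gives

$$\frac{v-\xi R^2}{\Pi^2}=\frac{\alpha_b^{-2}+t^2\alpha_c^{-2}-2t^2}{\alpha_a^2}+\frac{\alpha_c^{-2}+t^2\alpha_b^{-2}-2t^2}{\alpha_d^2}.$$

After multiplication by $g^2$, each fraction on the right is at most

$$1+t^2-2\kappa^2t^2+o(1)\le2(1-\kappa^2)+x+o(1).$$

If $J=1$, the second of these products is $o(1)$, since $\rho/\alpha_d\to0$. In the same way, $g^2R^2/\Pi^2\le2J+o(1)$. For small $\rho,\gamma$ we obtain

$$\frac{D^2}{\hat v}\ge\frac{g^2x^2}{J\,\big(2(1-\kappa^2)+x+3\xi\big)}.$$

The right side increases with $x$, and $x\ge(2-\gamma)\gamma$. For small $\gamma$ it is therefore at least $2K_\xi/J=4\tau_J^2$. This proves (8). ∎

## Appendix C: Proof of Proposition 2

The bound is trivial if $nK\le1$. Otherwise $n>1/K$ is large, and $n_2\ge(1-2\xi)n$.

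Condition on a pilot sample in $\mathcal G$. This fixes the list of tests. In each test the first node is a probe, which a bridge separates from the other three nodes. We show that $\widehat T\in[T]$ whenever every test covered by Lem. 1 is correct.

*Blocks of two nodes.* The relation $y_1b|cy_j$ holds exactly when the anchors of $y_1$ and $y_j$ are $b$ and $c$, respectively. In that case Lem. 1(ii) applies with $J=2$, by Prop. 1(c). The same holds with $b$ and $c$ exchanged.

If both nodes are anchors, the rule therefore places every probe correctly. Otherwise one of the two nodes is a leaf of $T$. The placement is then correct up to exchanging that leaf with its neighbor.

*Larger blocks.* Let $y$ be a probe with anchor $u$. The *position* of $u$ in $S(T[A])$ is the leaf $u$ if $u$ is a leaf of $T[A]$, and the inner node $u$ otherwise.

Consider a branch at $w$ with its triple $(b,c,d)$. The path from $c$ to $d$ in $T$ contains $w$. If the branch is the leaf labelled $w$, then $yb|cd$ is false. Otherwise the labels in the branch form a component of $T[A]-w$, and $yb|cd$ holds exactly when $u$ lies in this component. In both cases, $yb|cd$ holds if and only if the branch contains the position of $u$. By Lem. 1(i), $I_y$ contains this position.

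Now let $w$ be a neighbor of $u$ that is not a leaf of $T[A]$, and take the branch at $w$ that contains $u$. We check the conditions of Lem. 1(ii) with $J=1$.

- The two paths are joined by the edge $\{u,w\}$.
- The bound on $\alpha_a$ is Prop. 1(c), and the bounds on $\alpha_b,\alpha_c$ follow from Lem. 2.
- A third branch at $w$ contains the label $w$ or a neighbor of $w$ in $A$. By the choice of $d$, $\alpha_d\ge r_{cd}\ge\alpha_c\kappa\vartheta/2-2\eta\ge\kappa^2\vartheta/4$.

Hence this branch is accepted. If $u$ is a leaf of $T[A]$, it follows that $I_y$ is the single leaf $u$. Otherwise $I_y$ contains no inner node other than $u$. Every probe is thus placed at the position of its anchor.

In the final contraction, the true label of each inner node is available, because no probe is placed at the leaf carrying that label. Any other available label is an adjacent leaf of $T[A]$ that is not an anchor, and hence is a leaf of $T$. So $\widehat T$ differs from $T$ only by exchanges of leaves with distinct neighbors, and $\widehat T\in[T]$.

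*Counting the tests.* There are at most $4p$ tests of type 2. A block $A$ has fewer than $p$ probes and at most $3|A|$ branches, so there are at most $3p^2$ tests of type 1.

Choose $\xi$ so that $(1-2\xi)K_\xi/K>1-\varepsilon/2$. This choice depends only on $q$ and $\varepsilon$. Put $z:=p\,e^{-(1-\varepsilon)nK/8}$. By (4) and Lem. 1,

$$\mathbb P\big(\widehat T\notin[T]\big)\le\min\{1,\ z^2+4z+3z^2\}\le8z.$$

∎

## Appendix D: Proof of Proposition 3

*Construction.* Take a hub node $h$ and $L:=\lfloor(p-1)/4\rfloor\ge p/8$ disjoint groups of four nodes. Join any remaining nodes to $h$. Each group $\{a,b,c,d\}$ is placed, independently and uniformly, in one of two states:

- state 0 has edges $ab,\ bc,\ cd,\ dh$;
- state 1 has edges $ab,\ bc,\ bd,\ dh$.

Each edge $bc$ has correlation $s:=1-\gamma$. All other edges have correlation $\rho$.

For known noise, set every $\kappa_i=\kappa$. For unknown noise, modify this by setting

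$$(\kappa_b,\kappa_c)=(\kappa/\sqrt s,\ \kappa/\sqrt s)\ \text{ in state 0},\qquad(\kappa_b,\kappa_c)=(\kappa,\ \kappa/s)\ \text{ in state 1}.$$

For small $\rho,\gamma$ these models satisfy P1–P3. The set $\{a,b\}$ is a side of a split exactly in state 0. Hence $[T]$ determines all $L$ states.

Reveal $X_h$ in every sample, which can only help the estimator. The vector $X_h\cdot(Y_a,Y_b,Y_c,Y_d)$ has a law $P_0$ or $P_1$ on $\{\pm1\}^4$, according to the state of its group. These vectors are independent across groups and independent of $X_h$. The other observations carry no further information about the states.

Let $e_n$ be the Bayes error for testing $P_0^n$ against $P_1^n$ with equal priors. By independence, every estimator recovers all the states with probability at most $(1-e_n)^L$. Therefore the minimax error is at least

$$1-\exp(-p\,e_n/8). \tag{9}$$

*Distance between the states.* We expand $16P_j(y)$ in the monomials $\prod_{i\in S}y_i$. The coefficient of such a monomial is $\mathbb E\prod_{i\in S}Y_i$ for even $|S|$, and $\mathbb E[X_h\prod_{i\in S}Y_i]$ for odd $|S|$. We evaluate these by the moment formula of Sec. II-A.

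The coefficients for $S=\emptyset$, $\{d\}$, $\{b,c\}$ and $\{b,c,d\}$ agree in the two states. Four further coefficients are as follows.

| | $\{a,b\}$ | $\{a,c\}$ | $\{b,d\}$ | $\{c,d\}$ |
|---|---|---|---|---|
| Unknown noise, state 0 | $g/\sqrt s$ | $g\sqrt s$ | $g\sqrt s$ | $g/\sqrt s$ |
| Unknown noise, state 1 | $g$ | $g$ | $g$ | $g$ |
| Known noise, state 0 | $g$ | $gs$ | $gs$ | $g$ |
| Known noise, state 1 | $g$ | $gs$ | $g$ | $gs$ |

Every remaining coefficient contains the same power $\rho^2$ or $\rho^3$ in both states, and its two values have ratio $1+O(\gamma)$. Their difference is therefore $O(\rho^2\gamma)$. It follows that $16P_j(y)=1+\kappa^2y_by_c+o(1)$, and that

$$16(P_0-P_1)(y)=o(\rho\gamma)+\begin{cases}\tfrac12g\gamma\,(y_a-y_d)(y_b-y_c)&\text{for unknown noise},\\ g\gamma\,y_d(y_c-y_b)&\text{for known noise}.\end{cases}$$

Let $Q:=(P_0+P_1)/2$ and $\chi:=\sum_y(P_0(y)-P_1(y))^2/Q(y)$. The main term above has magnitude $2g\gamma$ at four points in the first case and at eight points in the second, and it vanishes elsewhere. At these points $y_b\ne y_c$, so $16Q(y)=1-\kappa^2+o(1)$. Hence

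$$\chi=(1+o(1))K\ \text{ for unknown noise},\qquad \chi=(2+o(1))K\ \text{ for known noise}. \tag{10}$$

*The Bayes error.* Let $\phi:=(P_0-P_1)/(2Q)$, so that $P_0=Q(1+\phi)$ and $P_1=Q(1-\phi)$. Then $\mathbb E_Q\phi=0$, $\mathbb E_Q\phi^2=\chi/4$ and $\max|\phi|=o(1)$.

Let $\phi_1,\dots,\phi_n$ be i.i.d. copies of $\phi$ under $Q$. We use $\log(1\pm\phi)=\frac12\log(1-\phi^2)\pm\operatorname{artanh}\phi$ and Jensen's inequality to obtain

$$\begin{aligned}
\log(2e_n)&=\log\mathbb E_Q\min\Big\{\prod_k(1+\phi_k),\ \prod_k(1-\phi_k)\Big\}\\
&\ge\frac n2\,\mathbb E_Q\log(1-\phi^2)-\mathbb E_Q\Big|\sum_k\operatorname{artanh}\phi_k\Big|\\
&\ge-(1+o(1))\frac{n\chi}8-\sqrt{n\chi}.
\end{aligned}$$

The last step uses $\mathbb E_Q\operatorname{artanh}\phi=o(\chi)$ and $\mathbb E_Q\operatorname{artanh}^2\phi\le\chi$. Since $\sqrt{n\chi}\le\varepsilon n\chi/16+4/\varepsilon$,

$$e_n\ge\tfrac12\,e^{-4/\varepsilon}\exp\big(-(1+\varepsilon/2+o(1))\,n\chi/8\big).$$

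Substituting this and (10) into (9) proves both bounds. ∎

## Appendix E: Proof of Theorem 2

The lower bound is Prop. 3. The formula for $n^*_{\rm kn}$ follows from the two bounds as in Thm. 1. It remains to prove the upper bound. As in Appendix C, we may assume $n_2\ge(1-2\xi)n$, and we condition on a pilot sample in $\mathcal G$.

Inside a block, the observed correlation of a non-edge is smaller than that of each edge on its path by at least $\kappa^2\gamma\vartheta/2>2\eta$. So the MWST of the block equals $T[A]$.

Also, $|\hat\rho_{uw}-\rho_{uw}|\le\eta/\kappa^2=o(\gamma)$. Thus tight edges have $\rho_{uw}\ge1-4\gamma$, and other edges inside blocks have $\rho_{uw}\le1-2\gamma$.

Fix a probe $y$ of $A$ with anchor $u$, and a competitor $u'\in A\setminus\{u\}$. Put

$$\beta:=\mathbb E[Y_yX_u],\qquad t:=\mathbb E[X_uX_{u'}]\le1-\gamma,\qquad W:=Y_y(Z_u-Z_{u'}).$$

The competitor can be chosen only if the main-sample average $\bar W$ is at most zero.

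*Mean.* We have $\mathbb E[Y_yZ_u]=\kappa\beta(1+o(\gamma))$. If $u'$ is not crowded, then $\mathbb E[Y_yZ_{u'}]=\kappa\beta t$.

If $u'$ is crowded, each $w\in\mathcal N_{u'}$ off the path from $u'$ to $u$ has

$$\mathbb E[Y_yY_w]/\hat\rho_{u'w}=\kappa\beta t(1+o(\gamma)).$$

At most one $w\in\mathcal N_{u'}$ lies on that path. For it, the same quantity equals $\kappa\beta t/(\rho_{u'w}\hat\rho_{u'w})\le\kappa\beta t(1+8\gamma)$, and it has weight $1/m\le\xi$ in the average. By Prop. 1(c), in all cases

$$\mathbb EW\ge\kappa\beta(1-t-9\xi\gamma)\ge(1-10\xi)\,g\,(1-t). \tag{11}$$

*Variance.* Write $Y_w=\kappa X_w+\zeta_w$. Given $X$, the $\zeta_w$ are independent with mean zero and variance $1-\kappa^2$. Correspondingly, write $Z_i=\kappa\tilde X_i+\tilde\zeta_i$ for $i\in\{u,u'\}$.

A tight edge $\{i,w\}$ has $\mathbb E(X_i-X_w)^2\le8\gamma$, so $\mathbb E(\tilde X_i-X_i)^2=o(1)$. The variance of $\tilde\zeta_i$ equals $1-\kappa^2$ if $i$ is not crowded, and it is at most $\xi(1-\kappa^2)+o(1)$ if $i$ is crowded. All weights are nonnegative, so $\mathbb E[\tilde\zeta_u\tilde\zeta_{u'}]\ge0$.

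Let $J=1$ if $u$ is crowded and $J=2$ otherwise. Since $Y_y^2=1$,

$$\mathbb EW^2\le J(1-\kappa^2)+2(1-t)+2\xi. \tag{12}$$

*Exponents.* We have $|W|\le3$, and the right side of (11) is $o(1)$. By (6), (11) and (12),

$$-\frac1{n_2}\log\mathbb P(\bar W\le0)\ge(1-o(1))\frac{(1-10\xi)^2g^2(1-t)^2}{2\big(J(1-\kappa^2)+2(1-t)+2\xi\big)}.$$

The fraction increases with $1-t$. Up to the factor $(1-o(1))(1-10\xi)^2$, the exponent is therefore at least

- $K_\xi/4$ in every case;
- $K_\xi/2$ if $u$ is crowded;
- $K_\xi$ if $u'$ is not joined to $u$ by a tight edge, since then $t\le(1-\gamma)^2$.

For each probe, fewer than $m$ competitors fall outside the last two cases. There are fewer than $2p$ probes, and at most $p^2$ pairs consisting of a probe and a competitor.

Choose $\xi$ so that $(1-2\xi)(1-10\xi)^2K_\xi/K>1-\varepsilon/2$, and put $z:=p\,e^{-(1-\varepsilon)nK/4}$. Together with (4), this gives

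$$\mathbb P(\widehat T\ne T)\le\min\{1,\ z^2+2mz+z^2\}\le(2m+2)z.$$

The theorem follows with $C=2m+2$. ∎
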